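\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\floatname{algorithm}{Construction}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\{\pm1\}}

\title{Joint Moment Relaxation:\\ A Counterexample to the Weak Borsuk Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present the \emph{Joint Moment Relaxation} (JMR), an explicit family of polytopes whose member with $m$ facets cannot be covered by $1.012^{\sqrt m}$ sets of smaller diameter once $m$ is large. This disproves Kalai's weak form of Borsuk's conjecture, which asserts that $m$ sets always suffice. The proof adapts a joint sensitivity analysis from differential privacy: when the first and second moments of a sign vector are suitably weighted, the quadratic equations between them can be relaxed to linear inequalities without increasing the diameter. As applications, we show that the conjecture also fails for simple polytopes, and for $d$-polytopes with $d+O(1)$ facets in every large dimension $d$.
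\end{abstract}

\section{Introduction}
Splitting a set into pieces of smaller diameter is one of the classical problems of combinatorial geometry. Borsuk~\cite{borsuk} asked whether $d+1$ pieces are enough for every bounded subset of $\R^d$. Kahn and Kalai~\cite{kahnkalai} showed that they are not: some finite sets need $1.2^{\sqrt d}$ pieces. Their example is built from the cuts of a complete graph, and the polytope spanned by these cuts has an enormous number of facets.

\emph{The weak Borsuk conjecture} of Kalai~\cite[Conjecture~4.3]{kalai} proposes that this is unavoidable. It states that a polytope with $m$ facets can be covered by $m$ sets of smaller diameter. A $d$-polytope has at least $d+1$ facets, so this is weaker than Borsuk's assertion, and it is tight for the regular simplex. A counterexample has to meet two competing demands. It must contain a complicated point set, and it must be cut out by few inequalities. But a coarse outer description creates many new vertices, and one new pair that is slightly too far apart destroys all the original diameter pairs.

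In this work, we disprove the conjecture with a construction that we call the \emph{Joint Moment Relaxation (JMR)}. It builds on an observation of Kalinin, Upadhyay and Lampert~\cite{jme} about private moment estimation. They compute the diameter of the image of a ball under $u\mapsto(u,\sqrt\lambda\,u\otimes u)$, treating the two blocks jointly. For small $\lambda$ it equals the diameter of the ball, because pairs that gain distance in the second block lose at least as much in the first. We use the same exchange to enlarge the set itself. The new vertices of a linear relaxation can gain distance in the second block only by having zeros in the first. If the weight is not too large, they never form a diameter pair, so the \emph{relaxation is free}. If it is also not too small, the diameter pairs that remain force exponentially many pieces. The two requirements are compatible: both hold for $\frac12<\lambda<\frac{1+\sqrt5}{4}$.

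JMR has fewer than $4d$ facets in dimension $d$, and it needs $\exp(\Omega(\sqrt d))$ pieces, as the Kahn--Kalai example does. Thus no polynomial in the number of facets bounds the number of pieces. We then apply it to two natural restrictions of the conjecture. First, we modify JMR into a \emph{simple} polytope with the same diameter. Second, we obtain counterexamples in all large dimensions that have only a bounded number of facets more than a simplex.

\section{Background}\label{sec:background}
The \emph{Borsuk number} $b(K)$ of a compact subset $K$ of a Euclidean space, with at least two points, is the least number of sets of strictly smaller diameter that cover $K$. Earlier work on this quantity is discussed in Section~\ref{sec:related}. Our subject is the following statement about convex polytopes.

\begin{conjecture}[Weak Borsuk conjecture~\cite{kalai}]\label{conj}
Every polytope $P$ with $m$ facets satisfies $b(P)\le m$.
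\end{conjecture}

A \emph{diameter pair} of $P$ is a pair of its points at maximal distance. Squared distance is strictly convex in each argument, so both points are vertices. The \emph{diameter graph} has the vertices of $P$ as nodes and the diameter pairs as edges. We use the following standard fact, which is proved in the appendix for completeness.

\begin{lemma}\label{lem:chromatic}
The Borsuk number of a polytope is the chromatic number of its diameter graph.
\end{lemma}

In differential privacy, the \emph{sensitivity} of a feature map under replacement of one data point is the diameter of its image. For unit vectors $u,u'$ with $\langle u,u'\rangle=t$, the first moment and the $\lambda$-weighted second moment together have squared distance
\begin{equation}\label{eq:g}
\|u-u'\|^2+\lambda\|u\otimes u-u'\otimes u'\|^2=g_\lambda(t):=2-2t+2\lambda(1-t^2).
\end{equation}
The maximum over $t\in[-1,1]$ is
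\begin{equation}\label{eq:r}
r(\lambda)=\begin{cases}
4, & \lambda\le\frac12,\quad\text{attained only at }t=-1,\\[2pt]
2+2\lambda+\frac1{2\lambda}, & \lambda>\frac12,\quad\text{attained only at }t=-\frac1{2\lambda}.
\end{cases}
\end{equation}
It is shown in~\cite{jme} that, in dimension at least two, $r(\lambda)$ is the squared \emph{joint sensitivity} over the whole unit ball. We will see that the same value can hold on a much larger set.

\section{Joint Moment Relaxation (JMR)}\label{sec:method}
Construction~\ref{alg:jmr} defines the polytope. Its points are pairs $z=(x,Y)$ with $x\in\R^n$ and $Y=(Y_{ij})_{1\le i<j\le n}$. Every $s\in\sgn^n$ gives a \emph{sign point}
\[
v_s=\big(s,(s_is_j)_{i<j}\big).
\]
Sign vectors satisfy $(1+\sigma_1s_i)(1+\sigma_2s_j)\ge0$ for all $\sigma\in\sgn^2$. We expand these products, write $Y_{ij}$ for the quadratic term, and impose nothing else. The result is the classical McCormick relaxation~\cite{mccormick,padberg}. What matters for us is the choice of the metric. The norm $\|\cdot\|_\lambda$ below is Euclidean, and rescaling the coordinates turns it into the standard one.

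\begin{algorithm}[t]
\caption{Joint Moment Relaxation (JMR)}\label{alg:jmr}
\begin{algorithmic}
\Require an integer $n$ and an odd prime $q$ with $\frac{1+\sqrt5}{8}\,n<q<\frac n2$
\State $\lambda\leftarrow n/(8q-2n)$ \hfill // weight of the second moment
\State $\|(x,Y)\|_\lambda^2\leftarrow\frac1n\sum_ix_i^2+\frac{2\lambda}{n^2}\sum_{i<j}Y_{ij}^2$ \hfill // joint norm
\State $P_n\leftarrow\big\{(x,Y):\ 1+\sigma_1x_i+\sigma_2x_j+\sigma_1\sigma_2Y_{ij}\ge0\ \text{ for all } i<j,\ \sigma\in\sgn^2\big\}$
\Ensure the polytope $P_n$ with the norm $\|\cdot\|_\lambda$
\end{algorithmic}
\end{algorithm}

The condition on $q$ says exactly that
\[
\tfrac12<\lambda<\lambda^*:=\tfrac{1+\sqrt5}{4}.
\]
Applying \eqref{eq:g} to $s/\sqrt n$ and $s'/\sqrt n$ gives $\|v_s-v_{s'}\|_\lambda^2=g_\lambda(\langle s,s'\rangle/n)$. The weight $\lambda$ is chosen so that the maximizer $t=-1/(2\lambda)=1-4q/n$ corresponds to Hamming distance $2q$.

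\paragraph{Properties of JMR.}
Let $n$, $q$, $\lambda$ and $P_n$ be as in Construction~\ref{alg:jmr}.

\begin{theorem}[Size of JMR]\label{thm:size}
$P_n$ is a polytope of dimension $d=n(n+1)/2$ with $m=2n(n-1)$ facets.
\end{theorem}

\begin{theorem}[Diameter of JMR]\label{thm:diameter}
The squared diameter of $P_n$ is $r(\lambda)$. Its diameter pairs are exactly the pairs $v_s,v_{s'}$ for which $s$ and $s'$ differ in $2q$ coordinates.
\end{theorem}

\begin{theorem}[Borsuk number of JMR]\label{thm:main}
We have
\begin{equation}\label{eq:main}
b(P_n)\ge\frac12\exp\Big(\frac{(n-2q)^2}{2n}\Big).
\end{equation}
For every sufficiently large $n$, the prime $q$ can be chosen so that $b(P_n)>1.012^{\sqrt m}$. In particular, Conjecture~\ref{conj} is false.
\end{theorem}

For a concrete instance, take $n=1000$ and $q=409$, so that $\lambda=125/159$. The polytope has dimension $500{,}500$ and $1{,}998{,}000$ facets, while \eqref{eq:main} gives $b(P_n)\ge\frac12e^{16.562}>7{,}700{,}000$.

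\begin{proof}[Proof of Theorem~\ref{thm:size}]
Adding the four inequalities of a pair $i<j$ two at a time gives $|x_i|,|x_j|,|Y_{ij}|\le1$. So $P_n$ is bounded, and the origin is an interior point. Given $i<j$ and $\sigma$, set $\sigma_1x_i=\sigma_2x_j=\sigma_1\sigma_2Y_{ij}=-\frac13$ and all other coordinates to zero. At this point the given inequality is tight and all others are strict. Hence each of the $4\binom n2$ inequalities defines its own facet.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}]
We first describe the vertices that the relaxation can have.

\begin{definition}
A point $(x,Y)$ is \emph{ternary} if $x\in\{-1,0,1\}^n$, all $|Y_{ij}|\le1$, and $Y_{ij}=x_ix_j$ unless $x_i=x_j=0$.
\end{definition}

The next lemma is a form of Padberg's half-integrality theorem~\cite{padberg}. The appendix contains a direct proof.

\begin{lemma}\label{lem:ternary}
Every ternary point lies in $P_n$, and every vertex of $P_n$ is ternary.
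\end{lemma}

Thus a vertex can have a wrong second-moment entry only where two first-moment entries vanish. The following lemma weighs this gain against this loss.

\begin{lemma}[Joint Sensitivity of the Relaxation]\label{lem:joint}
Let $\lambda>0$ be arbitrary, let $z=(x,Y)$ and $z'=(x',Y')$ be ternary, and let $S=\{i:x_ix_i'\ne0\}$. With $\kappa=|S|^2/n^2$,
\begin{equation}\label{eq:joint}
\|z-z'\|_\lambda^2\le\kappa\,r(\lambda)+(1-\kappa)\max\Big\{\tfrac52+\lambda,\ 1+4\lambda\Big\}.
\end{equation}
\end{lemma}

To prove it, extend $Y$ and $Y'$ to symmetric matrices with unit diagonal. Then $\|z-z'\|_\lambda^2$ is the average, over all $n^2$ ordered pairs $(i,j)$, of
\[
c_{ij}=\tfrac12(x_i-x_i')^2+\tfrac12(x_j-x_j')^2+\lambda(Y_{ij}-Y_{ij}')^2.
\]
Note that $(x_i-x_i')^2\le1$ for $i\notin S$. There are three cases.
\begin{itemize}
\item \emph{Both indices lie in $S$.} Here $Y_{ij}=x_ix_j$ and $Y'_{ij}=x'_ix'_j$, also on the diagonal. By \eqref{eq:g}, the average of $c_{ij}$ over $S\times S$ is $g_\lambda(t)\le r(\lambda)$, where $t$ is the average of $x_ix_i'$ over $S$.
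\item \emph{Exactly one index lies in $S$,} say $j$. Since $x_j,x_j'\ne0$, we still have $Y_{ij}=x_ix_j$ and $Y'_{ij}=x'_ix'_j$. One of these products is zero, so $c_{ij}\le\frac12+2+\lambda$.
\item \emph{Neither index lies in $S$.} Then $c_{ij}\le\frac12+\frac12+4\lambda$.
\end{itemize}
Averaging gives \eqref{eq:joint}.

We return to the theorem. For every $\lambda$ we have $r(\lambda)\ge\frac12(g_\lambda(-1)+g_\lambda(0))=3+\lambda>\frac52+\lambda$. For $\lambda>\frac12$, the inequality $1+4\lambda<r(\lambda)$ is equivalent to $4\lambda^2-2\lambda-1<0$, that is, to $\lambda<\lambda^*$. So any two vertices have squared distance at most $r(\lambda)$, and equality forces $\kappa=1$. In that case both are sign points. By \eqref{eq:r}, two sign points attain $r(\lambda)$ exactly when $\langle s,s'\rangle/n=1-4q/n$.
\end{proof}

The threshold $\lambda^*$ is sharp for large $n$. The ternary point with $x=0$ and all $Y_{ij}=-1$ has squared distance $1+4\lambda(1-1/n)$ from $v_{(1,\dots,1)}$.

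\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following standard bound of Frankl--Wilson type~\cite{franklwilson,abs}, whose proof is recalled in the appendix. Call $s\in\sgn^n$ \emph{even} if it has an even number of negative entries.

\begin{lemma}\label{lem:fw}
Let $q$ be an odd prime with $4q>n$. A set of even vectors in $\sgn^n$ with no two at Hamming distance $2q$ has at most $\sum_{k<q}\binom nk$ elements.
\end{lemma}

There are $2^{n-1}$ even vectors. By Theorem~\ref{thm:diameter} and Lemma~\ref{lem:fw}, a set of smaller diameter than $P_n$ contains at most
\[
\sum_{k<q}\binom nk\le2^n\exp\Big(-\frac{(n-2q)^2}{2n}\Big)
\]
of their sign points, where we used Hoeffding's inequality. This proves \eqref{eq:main}.

Let $q$ be the least prime above $\frac{1+\sqrt5}{8}n$. The prime number theorem gives $q/n\to\frac{1+\sqrt5}{8}$, so
\begin{equation}\label{eq:rate}
b(P_n)\ge e^{(c_0-o(1))n},\qquad c_0=\tfrac{7-3\sqrt5}{16}=0.01823\ldots
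\end{equation}
It remains to note that $\sqrt m\le\sqrt2\,n$ and $c_0/\sqrt2>0.0128>\ln1.012$.
\end{proof}

\subsection{Comparison with alternative constructions}
JMR has three ingredients: the second moment, the first moment and the relaxation. We explain what happens when one of them is left out.

\paragraph{Dominant first moment.}
Suppose that $\lambda\le\frac12$, the regime in which the second moment is free in the sense of~\cite{jme}. Lemma~\ref{lem:joint} shows that the relaxation is free as well. However, the only diameter pairs are $v_s,v_{-s}$. They form a matching, so the Borsuk number is $2$.

\paragraph{Second moment alone.}
Kahn and Kalai use only the products $s_is_j$. If we drop the coordinates $x$, then $P_n$ projects onto the full cube $[-1,1]^{\binom n2}$, because $x=0$ leaves $Y$ unconstrained within the cube. The Borsuk number is again $2$. The first moment is what penalizes the new vertices.

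\paragraph{No relaxation.}
One could instead take the convex hull of the sign points, or of some other counterexample to Borsuk's assertion that lies on a sphere. Such a polytope never violates Conjecture~\ref{conj}.

\begin{theorem}[Inscribed polytopes]\label{thm:inscribed}
Let $Q$ be a polytope of positive dimension whose vertices lie on a sphere. If $Q$ is an affine image of a polytope with $m$ facets, then $b(Q)\le m$.
\end{theorem}

The proof, given in the appendix, is an instance of the rectangle covering argument of Yannakakis~\cite{yannakakis}. Kalai hoped that Conjecture~\ref{conj} would give another route to the theorem of Fiorini et al.~\cite{fiorini} that the cut polytope has no small extended formulation. This route survives. The convex hull of the sign points is affinely equivalent to a cut polytope, and Theorem~\ref{thm:inscribed} together with \eqref{eq:rate} recovers the known bound $e^{\Omega(n)}$ on its extension complexity.

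\section{Applications}\label{sec:applications}
We use JMR to rule out two ways of rescuing the conjecture: restricting it to \emph{simple polytopes}, and restricting it to \emph{polytopes with few facets beyond the dimension}. Complete proofs are in the appendix.

\paragraph{Simple polytopes.}
A $d$-polytope is \emph{simple} if each vertex lies in exactly $d$ facets. JMR is far from simple, since every sign point lies in three quarters of all facets. A generic perturbation of the inequalities would make it simple, but would also break the ties between its diameter pairs. Nevertheless, the degeneracy is not needed.

\begin{theorem}[Simple counterexamples]\label{thm:simple}
For $n,q$ as in Construction~\ref{alg:jmr}, there is a simple polytope $Q$ with at most $13n^2$ facets and $b(Q)\ge b(P_n)$. Hence, for every large $m$, some simple polytope with at most $m$ facets has Borsuk number greater than $1.005^{\sqrt m}$.
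\end{theorem}

\begin{proof}[Proof sketch]
We add auxiliary coordinates and loosen all inequalities of $P_n$ slightly, so that none of them is tight at a sign point. We then add $O(n^2)$ inequalities that cut out a simplicial cone at each of the $2^n$ sign points. After a projective transformation, every edge of every such cone shortens every incident diameter to first order. This keeps the diameter unchanged near the diameter pairs, and Theorem~\ref{thm:diameter} does so elsewhere. Finally, a generic perturbation that fixes the sign points makes all other vertices simple.
\end{proof}

\paragraph{Few facets beyond the dimension.}
A $d$-polytope with $d+1$ facets is a simplex and clearly satisfies the conjecture. It is natural to expect the same for $d+k$ facets when $k$ is fixed and $d$ is large. This is false as well.

\begin{theorem}[Bounded excess]\label{thm:excess}
For $n,q$ as in Construction~\ref{alg:jmr} and every $d\ge n(n+1)/2$, there is a $d$-polytope with $d+n(3n-5)/2$ facets and Borsuk number at least $d+b(P_n)-n(n+1)/2$. In particular, for every $d\ge500{,}500$, some $d$-polytope with fewer than $d+1.5\cdot10^6$ facets has Borsuk number greater than $d+7\cdot10^6$.
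\end{theorem}

\section{Related works}\label{sec:related}
Borsuk's assertion holds for smooth convex bodies~\cite{hadwiger} and was disproved in general in~\cite{kahnkalai}. The lower bound was raised to $(1.2255\ldots+o(1))^{\sqrt d}$ by Raigorodskii~\cite{raigorodskii}; see~\cite{akkr} for recent progress. Schramm~\cite{schramm} proved the upper bound $(\sqrt{3/2}+o(1))^d$. In low dimensions, there are finite counterexamples from two-distance sets~\cite{bondarenko,jenrich}, and a recent preprint gives a compact one in dimension nine~\cite{openai}. These results measure the number of pieces against the dimension. For the version in terms of facets, posed in Kalai's survey~\cite{kalai}, we know of no earlier counterexample.

The closest construction is due to Kupavskii and Raigorodskii~\cite{kr}, who concatenate a sign vector with a weighted even tensor power of it to disprove Borsuk's assertion on spheres of small radius. Our sign points are essentially the quadratic case of their sets, and the proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:diameter} follows the scheme of~\cite{kahnkalai,kr}. Their sets lie on spheres, so the convex hulls satisfy Conjecture~\ref{conj} by Theorem~\ref{thm:inscribed}. The inequalities that define $P_n$ are standard in optimization~\cite{mccormick,padberg}, and the polytope is affinely equivalent to the rooted semimetric polytope~\cite{dezalaurent}. The idea of tuning $\lambda$ so that an enlargement leaves the joint diameter unchanged is taken from~\cite{jme}. The new steps are that the relaxation is such an enlargement, and that it can be made simple.

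\section{Summary and Discussion}
We asked whether the number of facets of a polytope bounds its Borsuk number, and found that no polynomial in the number of facets does. The counterexample is a standard linear relaxation in a metric that balances its first-moment and second-moment coordinates. The failure persists for simple polytopes and for $d$-polytopes with $d+O(1)$ facets, while the conjectured bound is correct for inscribed polytopes.

Two quantitative questions are not answered here. Our lower bound for polytopes with $m$ facets is $\exp(\Omega(\sqrt m))$, whereas Schramm's theorem gives the upper bound $\exp(O(m))$. We have also made no attempt to find the smallest dimension in which Conjecture~\ref{conj} fails. A tighter relaxation might remain free for larger $\lambda$, which would strengthen \eqref{eq:main} at the price of more facets.

\appendix
\section{Proofs of the main theorems}
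This section contains the proofs of Theorems~\ref{thm:inscribed}, \ref{thm:simple} and~\ref{thm:excess}.

\subsection{Proof of Theorem~\ref{thm:inscribed}}
Let the sphere have center $0$ and radius $R$, and let $D$ be the diameter of $Q$. For a vertex $v$ define the affine function $\ell_v(y)=\langle v,y\rangle-R^2+D^2/2$. At any vertex $u$ it equals $\frac12(D^2-\|u-v\|^2)$. So $\ell_v\ge0$ on $Q$, $\ell_v(v)>0$, and $\ell_v(u)=0$ exactly when $u,v$ is a diameter pair.

Write $Q=p(Q')$ with $p$ affine, where $Q'$ is given in its affine hull by facet inequalities $f_1,\dots,f_m\ge0$. By Farkas' lemma, every affine function that is nonnegative on $Q'$ is a nonnegative combination of the $f_k$ and the constant $1$. The constant is itself a nonnegative combination of the $f_k$, because $Q'$ is bounded and has positive dimension. Hence $\ell_v\circ p=\sum_k\mu_k(v)f_k$ with $\mu_k(v)\ge0$.

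Choose a preimage $\hat v\in Q'$ of every vertex $v$. Since $\ell_v(v)>0$, we can color $v$ by an index $k$ with $\mu_k(v)f_k(\hat v)>0$. If $u$ and $v$ both have color $k$, then $\ell_v(u)\ge\mu_k(v)f_k(\hat u)>0$, so they are not a diameter pair. Lemma~\ref{lem:chromatic} gives $b(Q)\le m$.\qed

\subsection{Proof of Theorem~\ref{thm:simple}}
Fix $n,q,\lambda$ and put $D^2=r(\lambda)$ and $N=\binom n2$. Constants in this proof may depend on these parameters. We call $s,s'\in\sgn^n$ \emph{adjacent} if they differ in $2q$ coordinates. The letter $g$ denotes a pair $i<j$, and $s_g=(s_i,s_j)$.

\paragraph{Step 1. The space and the embedding.}
We work in $\R^{n+4N}$, with points $z=(x,(w_g)_g)$ and $w_g=(a_g,b_g,c_g,e_g)$. The coordinates $a_g$ and $b_g$ serve as copies of $x_i$ and $x_j$. The \emph{view} of $g$ is $z_g=(x_i,x_j,w_g)\in\R^6$. A view is \emph{exact} if it is one of the four points
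\[
p^\sigma=(\sigma_1,\sigma_2,\sigma_1,\sigma_2,\sigma_1\sigma_2,0),\qquad\sigma\in\sgn^2.
\]
Let $z^s$ be the point with $x=s$ whose views are all exact.

Let $\bar x_i$ be the average of the $n-1$ copies of $x_i$, and define
\[
Hz=(a_g-x_i,\ b_g-x_j,\ e_g)_g,\qquad Az=(\bar x,c,Hz),\qquad
T(z)=\frac{Az}{1+\frac{2}{D^2}\sum_ge_g}.
\]
The target space has the Euclidean norm whose square is $\|(\bar x,c)\|_\lambda^2+\|Hz\|^2$. The linear map $A$ is injective, because $Hz=0$ implies $\bar x=x$. So $T$ is a projective transformation followed by a linear embedding. It sends a polytope on which the denominator is positive to a combinatorially equivalent polytope. It maps
\[
Z_0=\{z:\ Hz=0,\ (x,c)\in P_n\}
\]
bijectively onto $P_n\times\{0\}$, and $T(z^s)=(v_s,0)$, which we again write as $v_s$.

\paragraph{Step 2. Distances to first order.}
Put $\alpha=\frac1{n(n-1)}$ and $\beta=\frac{2\lambda}{n^2}$. For $\sigma,\tau\in\sgn^2$ define an affine function of a view by
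\[
\pi_{\sigma\tau}=\alpha(\sigma_1-\tau_1)(\sigma_1-a)+\alpha(\sigma_2-\tau_2)(\sigma_2-b)+\beta(\sigma_1\sigma_2-\tau_1\tau_2)(\sigma_1\sigma_2-c)+e.
\]
Let $s,s'$ be adjacent and $h=z-z^s$. Then
\[
T(z)=v_s+Ah-\frac2{D^2}\Big(\sum_ge_g\Big)v_s+O(\|h\|^2).
\]
All sign points have the same norm, so $\langle v_s,v_s-v_{s'}\rangle=D^2/2$. Therefore
\[
\langle T(z)-v_s,\ v_s-v_{s'}\rangle=-\Lambda_{ss'}(z)+O(\|h\|^2),\qquad\Lambda_{ss'}(z):=\sum_g\pi_{s_gs'_g}(z_g).
\]
With $h'=z'-z^{s'}$, it follows that
\begin{equation}\label{eq:taylor}
\|T(z)-T(z')\|^2=D^2-2\Lambda_{ss'}(z)-2\Lambda_{s's}(z')+O(\|h\|^2+\|h'\|^2).
\end{equation}

\paragraph{Step 3. Simplicial cones at the points $z^s$.}
Let $\mu=\min(\alpha,\beta)$, $\nu=\max(\alpha,\beta)$ and $\theta=\mu/(32\nu)$. Define the following affine functions of a view:
\[
\Pi_\sigma=\sum_\tau\pi_{\sigma\tau},\qquad\Delta_\sigma=2-\sigma_1x_i-\sigma_2x_j,\qquad
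F_{\sigma\tau}=\pi_{\sigma\tau}-\theta\Pi_\sigma-\gamma_{\sigma\tau}\Delta_\sigma,
\]
where $\gamma_{\sigma\tau}=\mu/2$ for $\tau\ne\sigma$ and $\gamma_{\sigma\sigma}=-\mu/2$. They have three properties.

\emph{(a) $F_{\sigma\tau}$ vanishes at $p^\sigma$ and is positive at $p^\rho$ for $\rho\ne\sigma$.}
The first claim is immediate. Two distinct elements of $\sgn^2$ differ in exactly two of the three values $\sigma_1$, $\sigma_2$, $\sigma_1\sigma_2$. Each value in which both $\tau$ and $\rho$ differ from $\sigma$ contributes $4\alpha$ or $4\beta$ to $\pi_{\sigma\tau}(p^\rho)$, and the other values contribute zero. Hence, at $p^\rho$,
\[
\pi_{\sigma\tau}\ge4\mu\ \ (\tau\ne\sigma),\qquad\pi_{\sigma\sigma}=0,\qquad\Pi_\sigma\le16\nu,\qquad\Delta_\sigma\in\{2,4\}.
\]
So $F_{\sigma\tau}\ge4\mu-\mu/2-2\mu>0$ for $\tau\ne\sigma$, and $F_{\sigma\sigma}\ge-\mu/2+\mu>0$.

\emph{(b) For fixed $\sigma$, the four functions $F_{\sigma\tau}$ have linearly independent gradients in $w$.}
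We have $\pi_{\sigma\sigma}=e$. The three differences $\pi_{\sigma\tau}-\pi_{\sigma\sigma}$ are the pairwise sums of $2\alpha(1-\sigma_1a)$, $2\alpha(1-\sigma_2b)$ and $2\beta(1-\sigma_1\sigma_2c)$. So the $\pi_{\sigma\tau}$ have independent gradients. Subtracting $\theta\Pi_\sigma$ from each is an invertible operation because $4\theta\ne1$, and $\Delta_\sigma$ does not depend on $w$.

Consequently, for each $s$, the $n+4N$ functions
\begin{equation}\label{eq:basis}
\delta_i=1-s_ix_i\quad(1\le i\le n),\qquad F_{s_g\tau}(z_g)\quad(\text{all }g,\tau)
\end{equation}
form a basis of the space of affine functions that vanish at $z^s$.

\emph{(c) If $s,s'$ are adjacent, all coefficients of $\Lambda_{ss'}$ in the basis \eqref{eq:basis} are positive.}
Summing the definition of $F_{\sigma\tau}$ over $\tau$ gives $(1-4\theta)\Pi_\sigma=\sum_\tau F_{\sigma\tau}+\mu\Delta_\sigma$. Thus
\[
\pi_{\sigma\tau}=F_{\sigma\tau}+\frac{\theta}{1-4\theta}\Big(\sum_{\tau'}F_{\sigma\tau'}+\mu\Delta_\sigma\Big)+\gamma_{\sigma\tau}\Delta_\sigma.
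\]
Take $(\sigma,\tau)=(s_g,s'_g)$, so that $\Delta_\sigma=\delta_i+\delta_j$, and sum over $g$. Every $F$ in \eqref{eq:basis} receives a positive coefficient. The coefficient of $\delta_i$ is at least $\sum_{g\ni i}\gamma_{s_gs'_g}$. If $s_i\ne s_i'$, all terms of this sum are positive. Otherwise $2q$ terms equal $\mu/2$ and $n-1-2q$ terms equal $-\mu/2$, and the sum is positive since $4q>n$.

\paragraph{Step 4. The polytope.}
For $\varepsilon>0$, let $Q_\omega$ be defined by the following inequalities.
\begin{itemize}
\item The $2n$ \emph{box inequalities} $1\pm x_i\ge0$.
\item For every $g$, the $16$ \emph{cone inequalities}
$F_{\sigma\tau}(z_g)+\langle\xi_{g\sigma\tau},z_g-p^\sigma\rangle\ge0$, where $\xi_{g\sigma\tau}\in\R^6$ and $\|\xi_{g\sigma\tau}\|<\varepsilon$.
\item For every $g$, the $10$ \emph{loose inequalities} $f+\eta_{g,f}\ge0$, where $0<\eta_{g,f}<\varepsilon$ and $f$ is one of
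\[
1+\sigma_1x_i+\sigma_2x_j+\sigma_1\sigma_2c_g\quad(\sigma\in\sgn^2),\qquad\pm(a_g-x_i),\qquad\pm(b_g-x_j),\qquad\pm e_g.
\]
\end{itemize}
The parameter $\omega=(\xi,\eta)$ ranges over an open set $\Omega_\varepsilon$. There are $2n+26N\le13n^2$ inequalities. The box and loose inequalities make $Q_\omega$ bounded, uniformly for $\varepsilon\le1$. For all small $\varepsilon$ and all $\omega\in\Omega_\varepsilon$, the denominator of $T$ is positive on $Q_\omega$, and the following statements hold by continuity.

By (a), at the view $p^\sigma$ the four cone inequalities with first index $\sigma$ are tight, and all other cone and loose inequalities of that pair are strict. In particular $z^s\in Q_\omega$. By (b), these four inequalities have independent gradients in $w_g$. By (c), $\Lambda_{ss'}$ has coefficients bounded away from zero in the perturbed basis \eqref{eq:basis}. The members of this basis are nonnegative on $Q_\omega$. Hence there is $c_1>0$, independent of $\varepsilon$ and $\omega$, such that
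\begin{equation}\label{eq:sharp}
\Lambda_{ss'}(z)\ge c_1\|z-z^s\|\qquad\text{for all }z\in Q_\omega\text{ and all adjacent }s,s'.
\end{equation}

\paragraph{Step 5. The diameter is unchanged.}
We claim that $T(Q_\omega)$ has diameter $D$ for all small $\varepsilon$ and all $\omega\in\Omega_\varepsilon$. It contains the sign points, so its diameter is at least $D$. If the claim fails, there are $\varepsilon_k\to0$, $\omega_k\in\Omega_{\varepsilon_k}$ and $z_k,z_k'\in Q_{\omega_k}$ with $\|T(z_k)-T(z_k')\|>D$. Pass to a subsequence along which both points converge. The loose inequalities force the limits into $Z_0$, and their images are at distance at least $D$. By Theorem~\ref{thm:diameter}, the limits are $z^s$ and $z^{s'}$ for some adjacent $s,s'$. Put $t_k=\|z_k-z^s\|+\|z_k'-z^{s'}\|$, so that $t_k\to0$. Then \eqref{eq:taylor} and \eqref{eq:sharp} give
\[
\|T(z_k)-T(z_k')\|^2\le D^2-2c_1t_k+O(t_k^2)\le D^2
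\]
for large $k$, which is a contradiction. From now on we fix such a small $\varepsilon$.

\paragraph{Step 6. Almost every $Q_\omega$ is simple.}
We use the parametric transversality theorem~\cite[Chapter~2, \S3]{gp}: if $M$ and $\Omega$ are manifolds and $\Psi:M\times\Omega\to\R^k$ is a smooth submersion, then $0$ is a regular value of $\Psi(\cdot,\omega)$ for almost every $\omega$.

Choose a set $I$ of indices with signs $(s_i)_{i\in I}$, a set $G$ of pairs contained in $I$, and a set $S$ of cone and loose inequalities that belong to pairs outside $G$. Let
\[
L=\{z:\ x_i=s_i\ (i\in I),\ \ z_g=p^{s_g}\ (g\in G)\},
\]
and let $M$ be the relatively open subset of $L$ on which no pair outside $G$ has an exact view. Let $\Psi:M\times\Omega_\varepsilon\to\R^S$ list the left-hand sides of the inequalities in $S$. Each component has its own parameter, and its gradient with respect to that parameter is nonzero on $M$: it is $z_g-p^\sigma$ for a cone inequality and $1$ for a loose one. So $\Psi$ is a submersion. There are finitely many choices of $(I,s,G,S)$, so we can fix $\omega$ such that $0$ is a regular value of $\Psi(\cdot,\omega)$ for all of them.

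Given $z\in Q_\omega$, let $I=\{i:|x_i|=1\}$ with $s_i=x_i$, let $G$ consist of the pairs with an exact view, and let $S$ consist of the tight inequalities of the remaining pairs. The other tight inequalities are one box inequality for each $i\in I$ and four cone inequalities for each $g\in G$. By Step~4 these have independent gradients, and their common zero set is $L$. By regularity, the inequalities in $S$ have independent gradients on $L$. So all inequalities that are tight at $z$ have independent gradients. As this holds at every point, $Q_\omega$ is full-dimensional and simple.

The polytope $Q=T(Q_\omega)$ is therefore simple and has at most $13n^2$ facets. It has diameter $D$ and contains all sign points, so $b(Q)\ge b(P_n)$ by Theorem~\ref{thm:diameter} and Lemma~\ref{lem:chromatic}. For the last statement, take $n=\lfloor\sqrt{m/13}\rfloor$ in \eqref{eq:rate} and use $c_0/\sqrt{13}>0.005>\ln1.005$.\qed

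\subsection{Proof of Theorem~\ref{thm:excess}}
Let $D^2=r(\lambda)$ and $R^2=1+\lambda(1-1/n)$. Sign points have norm $R$. All points of $P_n$ have norm at most $R$, since their coordinates lie in $[-1,1]$. By \eqref{eq:r}, $D^2/2>R^2$.

Put $k=d-n(n+1)/2$. The $k\times k$ matrix with diagonal entries $D^2-R^2$ and off-diagonal entries $D^2/2-R^2$ is positive definite. So it is the Gram matrix of linearly independent vectors $u_1,\dots,u_k$, which we place orthogonally to $P_n$. Each $u_l$ has distance exactly $D$ from every other $u_{l'}$ and from every sign point, and distance at most $D$ from every point of $P_n$.

The convex hull of $P_n$ and $u_1,\dots,u_k$ thus has diameter $D$. It is a $k$-fold pyramid over $P_n$, so it has dimension $d$ and $2n(n-1)+k=d+n(3n-5)/2$ facets. In a proper coloring of its diameter graph, the sign points need $b(P_n)$ colors and the $u_l$ need $k$ further colors. The numerical statement is the case $n=1000$, $q=409$.\qed

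\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chromatic}]
A cover by sets of smaller diameter gives a proper coloring of the diameter graph. Conversely, take a proper coloring, and surround each vertex by a small open ball. For each color other than the first, the union of its balls has smaller diameter than the polytope if the radius is small enough. Remove these balls from the polytope. What remains is compact and contains only vertices of the first color. It therefore contains no diameter pair and has smaller diameter as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ternary}]
At a ternary point, the left-hand side of each defining inequality is either $(1+\sigma_1x_i)(1+\sigma_2x_j)$ or $1\pm Y_{ij}$, so the point lies in $P_n$. It now suffices to write every $(x,Y)\in P_n$ as a convex combination of ternary points.

Write $x_i=s_i|x_i|$ with $s_i\in\sgn$. Consider two distinct indices, named so that $|x_i|\ge|x_j|$. The inequalities with signs $(-s_i,-s_j)$ and $(-s_i,s_j)$ give
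\[
|x_j|-(1-|x_i|)\le s_is_jY_{ij}\le|x_j|+(1-|x_i|).
\]
Hence $Y_{ij}=s_is_j|x_j|+(1-|x_i|)t_{ij}$ for some $t_{ij}\in[-1,1]$. For $U$ uniform on $[0,1)$, let $\tilde x_i=s_i$ if $U<|x_i|$ and $\tilde x_i=0$ otherwise. Let $\tilde Y_{ij}=t_{ij}$ if $\tilde x_i=\tilde x_j=0$, and $\tilde Y_{ij}=\tilde x_i\tilde x_j$ otherwise. The random point $(\tilde x,\tilde Y)$ is ternary and takes finitely many values. The entry $\tilde Y_{ij}$ equals $s_is_j$, $0$ and $t_{ij}$ on intervals of lengths $|x_j|$, $|x_i|-|x_j|$ and $1-|x_i|$, respectively. So the expectation of $(\tilde x,\tilde Y)$ is $(x,Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fw}]
The Hamming distance between two distinct members of the set is even, lies strictly between $0$ and $4q$, and differs from $2q$. As $q$ is odd, it is not divisible by $q$. For each member $s$, consider the polynomial
\[
f_s(y)=1-(n-\langle s,y\rangle)^{q-1}
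\]
over $\mathbb F_q$. The number $n-\langle s,s'\rangle$ is twice the Hamming distance, so $f_s(s)=1$ and $f_s(s')=0$ for every other member $s'$. The $f_s$ are therefore linearly independent as functions on $\sgn^n$. Since $y_i^2=1$ there, they lie in the span of the multilinear monomials of degree less than $q$, which has dimension at most $\sum_{k<q}\binom nk$.
\end{proof}

\end{document}
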